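# The Exponential Cost of Fine Graph Matching for Label Recovery and Graph Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shuffled network can be aligned to a collection of vertex-aligned networks, and classified at the same time, by matching it to each class average (clustered matching) or to each network separately (fine matching). Li, Arroyo, Pantazis and Lyzinski proposed both strategies and left their comparison open. We settle it in their bit-flip model with balanced classes and a common noise level. For every choice of background graphs, whatever fine matching achieves with $m$ networks per class, clustered matching achieves with $O(\log m)$, up to a constant factor in the target error. Conversely, $(n!)^{O(M)}$ separate networks on $n$ vertices can replace an average of $M=o(n/\log n)$ networks. Examples show that both bounds have the optimal order. For Erdős–Rényi backgrounds we find the exact exchange rate: an average of $M$ networks is worth $(n!)^{(1+o(1))(M-1)^2/4M}$ separate ones. In particular, averaging two graphs can succeed where $(n!)^{1/9}$ separate matchings fail.

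## 1 Introduction

Many methods for analyzing a sample of networks require the vertices to correspond across the sample. A new network, such as a brain scan from another source, often arrives without this correspondence. Graph matching estimates it: given adjacency matrices $A$ and $B$, one minimizes $\|A-PBP^T\|_F$ over the set $\Pi_n$ of permutation matrices.

For two correlated random graphs, it is well understood when the minimizer is the true alignment [7], [21]. With Gaussian weights of correlation $r$, the threshold is $nr^2=4\log n$ [12], [21]. More recent work treats several mutually shuffled graphs [1], [11], [19]. Here all the graphs but one are already aligned, and we use the following error model from [2], [14]. Write $\mathcal G_n$ for the set of simple graphs on $[n]$.

**Definition 1.** For $B\in\mathcal G_n$, we write $S\sim\mathrm{BF}(B,p)$ if $S$ is obtained from $B$ by flipping the adjacency of each pair of vertices independently with probability $p$.

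### 1.1 Averages versus nearest neighbors

Li, Arroyo, Pantazis and Lyzinski [14] match a shuffled graph to an aligned collection at three levels of granularity. Coarse matching uses the global average, clustered matching uses the class averages, and fine matching uses the individual graphs. They prove that passing from coarse to clustered matching can turn failure into success. They also suggest that fine matching may sometimes do better still, as it does for some subjects in their connectome data, and they leave this question open.

Fine matching is a nearest-neighbor rule, and clustered matching is a nearest-centroid rule. Nearest-neighbor rules have good guarantees with unlimited data [6], including for shuffled graphs [20]. Their difficulties in high dimension are also well known [15], and distribution-dependent bounds on their risk appear in [5]. Hall and Pham [13] show that a centroid rule is minimax optimal in a high-dimensional location model, and [16] compares the two kinds of rule for neural representations. We know of no earlier result that bounds the sample size of one rule by that of the other on every instance.

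The closest work on alignment is by Ameen and Hajek [1], who give converse bounds for matching one graph to a fixed number of aligned graphs. Their bounds concern the best possible estimator, so they do not separate the two strategies.

Our contributions are as follows. We prove that fine matching needs exponentially more data than clustered matching for all background graphs (Section 3.1). In this model, therefore, refining beyond the class level cannot substantially improve on the clustered matching of [14]. We then bound how large the loss can be (Section 3.2), and we give examples attaining both bounds. Finally, we locate the sharp threshold of fine matching for Erdős–Rényi backgrounds (Section 4). Proofs are in the appendix.

**Notation:** We put $N=\binom n2$, $L=n\log n$ and $\rho=1-2p$. The letters $K$ and $c$ denote large and small positive constants. They depend only on the constant $p_0$ below and may change from line to line. We always take $n$ sufficiently large in terms of $p_0$. "With high probability" means with probability $1-o(1)$.

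## 2 Fine and clustered matching for classification

Let $B^{(1)},\dots,B^{(k)}\in\mathcal G_n$ be unobserved background graphs, one per class. Throughout,
$$1\le k\le e^{\sqrt n},\qquad p_0\le p<1/2,$$
where $p_0>0$ is fixed and all other parameters may depend on $n$. Given the backgrounds, draw independent in-sample graphs $S_i^{(j)}\sim\mathrm{BF}(B^{(j)},p)$ and one further graph $A\sim\mathrm{BF}(B^{(1)},p)$. We observe the in-sample graphs with their classes, together with $R=(P^*)^TAP^*$ for an unknown $P^*\in\Pi_n$. The task is to recover the class of $R$ and the permutation $P^*$.

- **i. (Fine matching, $m$ graphs per class.)** Minimize $\min_{i\le m}\|S_i^{(j)}-PRP^T\|_F$ over $(j,P)$.
- **ii. (Clustered matching, $M$ graphs per class.)** Minimize $\big\|\frac1M\sum_{i\le M}S_i^{(j)}-PRP^T\big\|_F$ over $(j,P)$.

A strategy *succeeds* if $(1,P^*)$ is its unique minimizer. We write $\mathrm{err}_F(m)$ and $\mathrm{err}_C(M)$ for the two failure probabilities. The strategies coincide when $m=M=1$. When $k=1$, the task is label recovery alone.

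## 3 What fine matching can and cannot do

In this section the backgrounds are arbitrary. We assume nothing about their density, their symmetries or the separation between them.

### 3.1 The cost of not averaging

**Theorem 1.** *For all backgrounds, all $m\ge1$ and all $M\ge K\log(2m)$,*
$$\mathrm{err}_C(M)\le K\,\mathrm{err}_F(m)+Ke^{-cM}+e^{-cn}.$$

So if fine matching is consistent with $m\to\infty$, one may keep only $K\log(2m)$ graphs per class and solve $k$ matching problems in place of $km$.

The proof (Appendix 6.3) cannot use a union bound over permutations, which is too lossy for general backgrounds. It shows instead that if typical noise, suitably amplified, favors some wrong answer, then the most extreme of $m$ samples has a fair chance of favoring one too. Success of fine matching thus bounds a Gaussian width, and that width controls clustered matching.

The logarithm in Theorem 1 cannot be replaced by a function of smaller order (see Appendix 6.6).

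**Proposition 1.** *Fix $p$ and $\epsilon>0$. There is a constant $K_{p,\epsilon}$ such that, for every fixed $M$, some sequence of backgrounds with $k=2$ satisfies*
$$\liminf_n\ \min_{M'\le M}\mathrm{err}_C(M')\ge\tfrac13,\qquad \limsup_n\ \mathrm{err}_F\big(\lceil e^{K_{p,\epsilon}M}\rceil\big)\le\epsilon .$$

### 3.2 When fine matching catches up

The same Gaussian width gives a bound in the other direction (see Appendix 6.4).

**Theorem 2.** *If $KMn\log n\le\log m\le cn^2$, then, uniformly over all backgrounds,*
$$\mathrm{err}_F(m)\le 8\,\mathrm{err}_C(M)+o(1).$$

Let $m^*(\epsilon)$ and $M^*(\epsilon)$ be the least sample sizes at which fine and clustered matching have error at most $\epsilon$. The two theorems give the following at once.

**Corollary 1.** *Fix $\epsilon\in(0,1/2)$. For large $n$ and all backgrounds,*

- *i. $m^*(\epsilon)\ge\epsilon\exp\{c\,M^*(K\epsilon)\}$;*
- *ii. $m^*(9\epsilon)\le(n!)^{KM^*(\epsilon)}$, provided that $M^*(\epsilon)\le cn/\log n$.*

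## 4 The exact exchange rate in the ER model

Now let the backgrounds be independent $\mathrm{ER}(n,1/2)$ graphs, and average the errors over them. A single in-sample graph then suffices unless $p$ is close to $1/2$. Define
$$\theta=\frac{4\log n}{(n-1)\rho^4},\qquad \Psi=\frac{(\theta-1)^2}{4\theta}\,n\log n .$$

**Theorem 3.** *Suppose that $\liminf\theta>1$ and $\theta=o(n/\log n)$, and fix $\epsilon\in(0,1)$.*

- *i. If $M\ge(1+\epsilon)\theta$, then $\mathrm{err}_C(M)\to0$. If $M\le(1-\epsilon)\theta$, then $\mathrm{err}_C(M)\to1$, and every estimator of a uniformly random $P^*$ fails with high probability.*
- *ii. If $(1+\epsilon)\Psi\le\log m=o(n^2)$, then $\mathrm{err}_F(m)\to0$. If $\log m\le(1-\epsilon)\Psi$, then $\mathrm{err}_F(m)\to1$.*

Part i is the Bernoulli counterpart of the Gaussian results in [1], [12], [21], and it serves as the benchmark. The new threshold is part ii.

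The proof is in Appendix 6.5, but the formula can be guessed from the random energy model [8]. In standard units, the true permutation has mean score $s=\rho^2\sqrt N$. Its best score over $m$ graphs is about $s+\sqrt{2\log m}$. The best wrong score is about $\sqrt{2\log(m\cdot n!)}$. These agree when $\log m\sim\Psi$.

Taking $\theta$ slightly below $M$ gives the following.

**Corollary 2.** *Fix $M\ge2$ and $\epsilon>0$. For a suitable $p=p_n$, clustered matching with $M$ graphs per class succeeds with high probability, while fine matching fails with high probability whenever*
$$m\le(n!)^{(M-1)^2/(4M)-\epsilon}.$$
*This holds even for $k=1$.*

Taking $\theta=3M/4$ shows that the order $Mn\log n$ in Theorem 2 is necessary throughout the range $2\le M=o(n/\log n)$.

**Remark 1.** A better rule for choosing among the $m$ matchings would not remove the factorial cost. Let $k=1$, let $\theta>1$ be fixed, and let $P^*$ be uniform. By Eq. (14) below, with $M=1$ and $\alpha=\sqrt\theta$, each matching returns $P^*$ with probability at most $(n!)^{-(1-\theta^{-1/2})^2+o(1)}$. If $m\le(n!)^{(1-\theta^{-1/2})^2-\epsilon}$, then with high probability none of them returns $P^*$.

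## 5 Conclusion and discussion

In the bit-flip model, fine matching needs between $e^{cM}$ and $(n!)^{KM}$ graphs to do the work of an average of $M$, in the sense of Corollary 1. Both extremes occur, and random backgrounds attain the larger one. Clustered matching is therefore preferable on statistical as well as computational grounds.

Our results concern exact recovery by exact minimizers, with known and balanced classes and a common flip probability. They do not cover approximate solvers, partial recovery, or classes that are themselves mixtures. Any of these could explain the connectome subjects in [14] for which fine matching did better. It would be useful to know how much variation within a class is needed to reverse Theorem 1, and what happens when $p\to0$.

## 6 Appendix

### 6.1 Notation and standard tools

Neither error depends on $P^*$, so take $P^*=I_n$. Unless stated otherwise, probabilities are conditional on $A$ and the backgrounds. The conditional errors are $\varepsilon_F$ and $\varepsilon_C$. We call $X$ *$\sigma$-subgaussian* if $\mathbb Ee^{y(X-\mathbb EX)}\le e^{y^2\sigma^2/2}$ for all $y$.

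Encode graphs as vectors in $\{\pm1\}^N$, and let $a$ and $b_j$ encode $A$ and $B^{(j)}$. A *candidate* is a pair $t=(j,\pi)$ of a class and a permutation. The true candidate is $o=(1,\mathrm{id})$. Let $a_t=a^\pi$ encode $A$ relabeled by $\pi$. Let $x_t\in\mathbb R^{kN}$ be the unit vector equal to $a_t/\sqrt N$ in block $j$ and zero elsewhere.

A *round* $S=(S^{(1)},\dots,S^{(k)})\in\{\pm1\}^{kN}$ consists of one in-sample graph from each class. Its coordinates are independent, and $\mathbb ES^{(j)}=\rho b_j$. Put
$$Z_t=\langle S,x_t\rangle,\qquad \mu_t=\mathbb EZ_t,\qquad \delta_t=\mu_o-\mu_t,\qquad T_t(u)=\mathbb P(Z_t\ge u).$$
Fine matching maximizes $Z_t$ over all candidates and $m$ rounds. If $\bar S$ is the average of $M$ rounds, clustered matching maximizes
$$Y_t=\langle\bar S,x_t\rangle-V_j,\qquad V_j=\frac{\|\bar S^{(j)}\|^2}{2\sqrt N}.\tag{1}$$
The $V_j$ are i.i.d. Each is $M^{-1/2}$-subgaussian, since each of its $MN$ signs affects it by at most $2/(M\sqrt N)$.

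We use the inequalities of Hoeffding, McDiarmid, Berry–Esseen and Sudakov, and the contraction principle, in their usual forms (see, e.g., [4], [18]). We also use three further facts.

**(F1)** (Efron [10].) For independent Bernoulli variables, the conditional mean of a coordinatewise nondecreasing function given their sum is nondecreasing in the sum.

Call an event *$t$-increasing*, for $t=(j,\pi)$, if it is preserved when a coordinate of $S^{(j)}$ is changed to agree with $a_t$. For such an event $E$, (F1) shows that $\mathbb P(E\mid Z_t=z)$ is nondecreasing in $z$. Such a change raises $Z_t$ by $2/\sqrt N$ and raises no other score by more. Hence any intersection of events of the form $\{Z_t-Z_{t'}\ge r\}$ or $\{Z_t-Z_{t'}>r\}$ is $t$-increasing.

**(F2)** (Talagrand [17].) If $F$ is a convex $\sigma$-Lipschitz function of independent variables, each confined to an interval of length 2, then $\mathbb P(|F-\mathrm{med}\,F|\ge r)\le4e^{-r^2/(16\sigma^2)}$.

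**(F3)** (Generic chaining; [18] and [9, Theorems 3.2 and 3.5].) Let $\mathcal V$ be a finite set of vectors containing $0$. Let $w=\mathbb E\max_{v\in\mathcal V}\langle G,v\rangle$, with $G$ standard Gaussian. For $i=1,2$, define
$$\gamma_i(\mathcal V,d)=\inf\max_{v}\sum_{l\ge0}2^{l/i}d(v,\mathcal V_l),$$
where the infimum is over subsets with $|\mathcal V_0|=1$ and $|\mathcal V_l|\le2^{2^l}$. Then $\gamma_2(\mathcal V,\ell_2)\le Kw$, and the following hold.

- (a) If $\Phi_0=0$ and each $\Phi_v-\Phi_{v'}$ is centered and $\sigma\|v-v'\|$-subgaussian, then $\mathbb P(\max_v\Phi_v\ge r)\le2e^{-cr^2/(\sigma w)^2}$.
- (b) If $\zeta$ has independent centered coordinates with $\psi_1$-norm at most $\eta$, then $\mathbb E\max_v\langle\zeta,v\rangle\le K\eta\,(w+\gamma_1(\mathcal V,\ell_\infty))$.

### 6.2 Three lemmas

A permutation $\pi$ that moves $\xi$ vertices moves $N_\pi$ pairs, where
$$\xi(2n-\xi-2)/2\le N_\pi\le\xi(2n-\xi-1)/2.$$
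At most $n^\xi$ permutations move $\xi$ or fewer vertices.

**Lemma 1.** *With probability at least $1-e^{-cn}$ over $A$, every $\pi$ moving $\xi$ vertices changes at least $cn\xi$ coordinates of $a$.*

*Proof.* The number of changed coordinates has mean at least $2p(1-p)N_\pi\ge pN_\pi$. It depends on $N_\pi$ independent signs, each affecting it by at most 2. By McDiarmid's inequality, it is below $pN_\pi/2$ with probability at most $e^{-p^2N_\pi/8}$. Sum over $\pi\neq\mathrm{id}$. ∎

Call such an $A$ *separated*. Separation has two consequences.

First, for $t\ne o$, the vector $x_t-x_o$ has at least $cn$ nonzero coordinates, all of the same modulus. The Berry–Esseen error for $\langle\bar S,x_t-x_o\rangle$ is therefore $O(n^{-1/2})$.

Second, for all $t$ and all $r\geq0$,
$$\#\{t':\|x_t-x_{t'}\|\le r\}\le e^{Kr^2L}.\tag{2}$$
Indeed, if $r^2<2$, then $t'$ is in the class of $t$, and their permutations differ at no more than $Kr^2n$ vertices. If $r^2\ge2$, use $k\cdot n!\le e^{2L}$.

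**Lemma 2.** *Let $K_0=p_0^{-2}$. If $\delta_t\ge0$ and $u\le\sqrt N$, then*
$$\sqrt{\log(1/T_t(u))}\le\sqrt{\log(1/T_o(u))}+K_0\delta_t,\tag{3}$$
$$T_t(u)\le T_o(u)\,e^{-p_0(u-\mu_o)\delta_t}\quad\text{when }u\ge\mu_o.\tag{4}$$
*Moreover,*
$$T_o(\mu_o+y)\ge e^{-Ky^2}\quad\text{for }1\le y\le c\sqrt N.\tag{5}$$

*Proof.* Let $X$ be a sum of $N$ independent Bernoulli variables with parameters $q_e\in[\eta,1-\eta]$. For an integer $1\le h\le N$, put
$$T=\mathbb P(X\ge h),\qquad D=\mathbb E[X-\mathbb EX\mid X\ge h].$$
The derivative $\partial_eT$ with respect to $q_e$ is the probability that the sum without term $e$ equals $h-1$. Two such sums differ in one summand, so any two of these derivatives are within a factor $(1-\eta)/\eta$. Also,
$$\sum_eq_e(1-q_e)\,\partial_eT=\mathrm{Cov}(X,\mathbf 1_{X\ge h})=TD.$$
Jensen's inequality and Hoeffding's lemma give $e^{yD}\le e^{y^2N/8}/T$ for $y>0$. Hence $h-\mathbb EX\le D\le\sqrt{(N/2)\log(1/T)}$, and so
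$$\frac{4\eta(h-\mathbb EX)}N\le\partial_e\log T\le\frac1{\eta^2}\sqrt{\frac{\log(1/T)}{2N}}.$$
In particular, $|\partial_e\sqrt{\log(1/T)}|\le\eta^{-2}N^{-1/2}$.

Now $Z_t=(2X_t-N)/\sqrt N$, where $X_t$ counts agreements with $a_t$ and has parameters in $\{p,1-p\}$. The law of $X_t$ arises from that of $X_o$ by lowering parameters by a total of $\delta_t\sqrt N/2$. Integrating the derivative bounds with $\eta=p_0$ gives (3) and (4). The case $u\le-\sqrt N$ is trivial.

For (5), raise every parameter of $X_o$ by $(y+2)/(2\sqrt N)\le p_0/2$. The mean score becomes $\mu_o+y+2$, so the tail probability becomes at least $3/4$ by Chebyshev's inequality. Integrate back with $\eta=p_0/2$. ∎

For a set $U$ of candidates with positive gaps $\delta_t$, put
$$v_t=\frac{x_t-x_o}{\delta_t},\qquad \mathcal V=\{0\}\cup\{v_t:t\in U\},\qquad w(U)=\mathbb E\max_{v\in\mathcal V}\langle G,v\rangle .$$

**Lemma 3.** *Let $A$ be separated, let $w=w(U)$, and list $U$ as $t_1,t_2,\dots$ in order of increasing gap.*

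- *i. $\delta_{t_i}\ge c\log(1+i)/(w\sqrt L)$ and $\delta_{t_i}\ge c/(w\sqrt n)$.*
- *ii. Let $W=\bar S-\mathbb E\bar S$, for an average of $M$ rounds. If $\alpha>0$ and $\mathbb P(\max_{t\in U}\langle W,v_t\rangle\ge\alpha)\le1/4$, then $w\le K\alpha\sqrt M$.*

*Proof.* i. Take $r^2=\log(1+i)/(2KL)$ in (2). The points $x_o,x_{t_1},\dots,x_{t_i}$ then contain an $r$-separated subset of size at least $\sqrt{1+i}$. Sudakov's inequality gives
$$\frac{c\log(1+i)}{\sqrt L}\le\mathbb E\max_{t\in\{o,t_1,\dots,t_i\}}\langle G,x_t-x_o\rangle\le\delta_{t_i}w.$$
The second bound follows from $w\ge\|v_t\|/\sqrt{2\pi}$ and $\|x_t-x_o\|\ge c/\sqrt n$.

ii. Write $\sqrt M\langle W,v\rangle=\langle\zeta,\hat v\rangle$, where $\zeta$ lists the centered signs of all $M$ rounds and $\hat v=(v,\dots,v)/\sqrt M$. The map $v\mapsto\hat v$ is an $\ell_2$-isometry.

By Berry–Esseen, $\langle\zeta,\hat v_t\rangle$ exceeds half its standard deviation with probability greater than $1/4$. Thus $\|v_t\|\le K\alpha\sqrt M$ for all $t\in U$. By (F2), $\mathbb E\max_v\langle\zeta,\hat v\rangle\le K\alpha\sqrt M$.

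Each coordinate of $\zeta$ is centered and takes two values, one at least $2p_0$ and one at most $-2p_0$. It therefore dominates $2p_0$ times a fair sign in the convex order. For a vector $\chi$ of fair signs, it follows that
$$\mathbb E\max_v\langle\chi,\hat v\rangle\le K\alpha\sqrt M.$$

It remains to pass from signs to Gaussians. This is an instance of Talagrand's comparison under $\ell_\infty$ control [18], and we give the short argument. By part i,
$$\|\hat v_{t_i}\|_\infty\le\frac2{\sqrt N\delta_{t_i}}\le\frac{Kw}{\log(1+i)}.$$
Choose $\mathcal V_0=\{0\}$ and $\mathcal V_l=\{0\}\cup\{\hat v_{t_i}:i<2^{2^l}\}$ for $l\geq1$. This shows that $\gamma_1(\hat{\mathcal V},\ell_\infty)\le Kw$.

Split each Gaussian coordinate as $G\mathbf 1_{|G|\le\tau}+G\mathbf 1_{|G|>\tau}$. The second part has $\psi_1$-norm $\eta_\tau$, which tends to $0$ as $\tau\to\infty$. Apply the contraction principle to the first part and (F3b) to the second:
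$$w\le K\tau\alpha\sqrt M+K\eta_\tau w.$$
Take $\tau$ to be a constant with $K\eta_\tau\le1/2$. ∎

### 6.3 Proof of Theorem 1

By Lemma 1, it suffices to show that $\varepsilon_C\le K\varepsilon_F+Ke^{-cM}$ for every separated $A$. We may assume that $\varepsilon_F$ is below a small absolute constant. Note that $\varepsilon_F>0$.

*Step 1: misleading rounds are rare.* Let $u$ be the least possible value of $Z_o$ with $\mathbb P(Z_o>u)\le1/(2m)$. Then $T_o(u)>1/(2m)$. Call a round *bad* if some $t\ne o$ has $Z_t\ge\max(u,Z_o)$, and let $\beta$ be the probability of this. Call a round *good* if it is not bad and $Z_o>u$.

Fine matching fails if some round is bad and none is good. With probability at least $1/2$, no round is good. Given this, the rounds are independent, and each is bad with probability at least $\beta$. Hence $\varepsilon_F\ge\frac12(1-e^{-m\beta})$, which gives
$$m\beta\le4\varepsilon_F.\tag{6}$$

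Suppose that $\delta_t\le0$ for some $t\ne o$. Then $T_t(u)\ge T_o(u)$. The event $\{Z_t\ge Z_o\}$ is $t$-increasing, and it has probability at least $1/3$ by Berry–Esseen. By (F1), $\beta\ge1/(6m)$, contradicting (6). So $\delta_t>0$ for all $t\ne o$. Let $w$ be the width $w(U)$ of the set of all such candidates.

*Step 2: from typical to extreme fluctuations.* Put
$$g^2=\log(2m),\qquad r=\tfrac12\log(1/\varepsilon_F),\qquad \alpha=2K_0\sqrt{1+g^2/r}\ \ge1.$$
Order the candidates with $o$ last. In a single round, let $E_t$ be the event that $t$ is the first maximizer of $Z_{t'}-(\alpha-1)\delta_{t'}$. These events are disjoint, $E_t$ is $t$-increasing, and
$$\bigcup_{t\ne o}E_t=\Big\{\max_{t\ne o}\langle S-\mathbb ES,v_t\rangle\ge\alpha\Big\}=:E.$$
Let $z_t=\mu_t+\alpha\delta_t-3$. On $E_t\cap\{Z_o\ge\mu_o-3\}$ we have $Z_t\ge z_t$. Since $\mathbb P(Z_o<\mu_o-3)<1/8$,
$$\sum_{t\ne o}\mathbb P(E_t,\,Z_t\ge z_t)\ge\mathbb P(E)-\tfrac18 .$$

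We claim that
$$\mathbb P(E_t,\,Z_t\ge u)\ge\frac{e^{-r-9/2}}{2m}\,\mathbb P(E_t,\,Z_t\ge z_t).\tag{7}$$
This is trivial if $z_t\ge u$. If $z_t<u$, then (F1) gives $\mathbb P(E_t\mid Z_t\ge u)\ge\mathbb P(E_t\mid Z_t\ge z_t)$, so it suffices to bound $T_t(u)/T_t(z_t)$ from below. By (3) and $2gK_0\delta_t\le r+g^2K_0^2\delta_t^2/r$,
$$T_t(u)\ge e^{-(g+K_0\delta_t)^2}\ge e^{-g^2-r-\alpha^2\delta_t^2/4}.$$
By Hoeffding's inequality,
$$T_t(z_t)\le e^{-(\alpha\delta_t-3)_+^2/2}\le e^{9/2-\alpha^2\delta_t^2/4}.$$
Dividing proves (7).

On $E_t\cap\{Z_t\ge u\}$ the round is bad. Summing (7) over $t\neq o$ and using (6), we get
$$\mathbb P(E)\le\tfrac18+8e^{9/2}\sqrt{\varepsilon_F}\le\tfrac14 .$$
Lemma 3.ii, applied to one round, now yields
$$w^2\le K\left(1+\frac{\log(2m)}{\log(1/\varepsilon_F)}\right).\tag{8}$$

*Step 3: the width controls clustered matching.* Write $v^{(i)}$ for block $i$ of $v$. For $t=(j,\pi)\ne o$, Eq. (1) gives
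$$\Phi_t:=\frac{Y_t-Y_o+\delta_t}{\delta_t}=\langle W,v_t\rangle-\frac{V_j-V_1}{\delta_t}=\langle W,v_t\rangle-\sum_{i\ge2}\|v_t^{(i)}\|(V_i-V_1).\tag{9}$$
Set $\Phi_o=0$ and $v_o=0$. In $\Phi_t-\Phi_{t'}$, at most two terms of the last sum survive, each with a coefficient of modulus at most $\|v_t-v_{t'}\|$. So $\Phi_t-\Phi_{t'}$ is centered and $K\|v_t-v_{t'}\|/\sqrt M$-subgaussian.

Clustered matching fails exactly when $\max_t\Phi_t\ge1$. By (F3a) and (8),
$$\varepsilon_C\le2e^{-cM/w^2}\le2e^{-cM}+2\varepsilon_F^{\,cM/\log(2m)} .$$
The last exponent is at least 1 when $M\ge K\log(2m)$. ∎

### 6.4 Proof of Theorem 2

We first show that there is a constant $c_1>0$ such that, for every $A$ and every candidate $t$ outside class 1,
$$\delta_t\le c_1/\sqrt M\quad\Longrightarrow\quad\mathbb P(Y_t\ge Y_o)\ge1/3.\tag{10}$$
The difference $Y_t-Y_o$ has mean $-\delta_t$. It is a sum of $2N$ independent terms $\pm2D^2/\sqrt N$, where each $MD$ is $\mathrm{Binomial}(M,q)$ with $q\in\{p,1-p\}$. We have
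$$\mathrm{Cov}(D^2,D)=\mathbb E[(D-q)^2(D+q)]\ge q\,\mathrm{Var}\,D.$$
By Cauchy–Schwarz, $\mathrm{Var}(D^2)\ge c/M$. Also, $D^2$ is $K/\sqrt M$-subgaussian, so its third absolute central moment is at most $KM^{-3/2}$. Berry–Esseen now gives (10).

By Lemma 1 and Markov's inequality, it suffices to prove that $\varepsilon_F=o(1)$ when $A$ is separated and $\varepsilon_C\le1/8$. In that case $\delta_t>c_1/\sqrt M$ outside class 1, by (10). Within class 1, Berry–Esseen gives $\delta_t>0$ for $t\ne o$.

Let $U_j$ be the set of candidates of class $j$ other than $o$. With probability at least $3/4$, clustered matching succeeds and $|V_j-V_1|\le4/\sqrt M$. On this event, (9) gives $\langle W,v_t\rangle<1+4/c_1$ for all $t\in U_j$. By Lemma 3.ii, $w(U_j)\le K\sqrt M$. By Lemma 3.i, the $i$th smallest gap in $U_j$ is at least both
$$\frac{c\log(1+i)}{\sqrt{ML}}\qquad\text{and}\qquad\frac c{\sqrt{Mn}} .$$

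Let $y=c_2\sqrt{\log m}$, with $c_2$ small enough that (5) gives $T_o(\mu_o+y)\ge m^{-1/2}$. By taking the constant $K$ in the theorem large, we can make $y/\sqrt{ML}$ exceed any given constant. Then
$$\sum_{t\in U_j}e^{-p_0y\delta_t}\le\exp\Big(-\tfrac12p_0y\min_{t\in U_j}\delta_t\Big)\sum_{i\ge1}(1+i)^{-2}.$$
Treating class 1 and the other classes separately, we obtain
$$\sum_{t\ne o}e^{-p_0y\delta_t}\le e^{-\sqrt{\log n}}+ke^{-\sqrt L}\le2e^{-\sqrt{\log n}}.\tag{11}$$

Let $u$ be the largest possible value of $Z_o$ with $T_o(u)\ge(\log n)/m$. Then $u\ge\mu_o+y$. By Hoeffding's inequality and $\log m\le cn^2$,
$$u\le\mu_o+\sqrt{2\log m}\le(1-p_0)\sqrt N.$$
The corresponding number $h$ of agreements therefore satisfies $N-h\ge p_0N/2$. Switching one disagreement to an agreement shows that
$$(h+1)\,\mathbb P(X_o=h+1)\ge p_0(N-h)\,\mathbb P(X_o=h).$$
By the maximality of $u$, it follows that $T_o(u)\le K(\log n)/m$.

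Fine matching succeeds if some round has $Z_o\ge u$ and no wrong candidate reaches $u$ in any round. By (4) and (11),
$$\varepsilon_F\le(1-T_o(u))^m+m\sum_{t\ne o}T_t(u)\le\frac1n+K(\log n)e^{-\sqrt{\log n}}=o(1).\qquad∎$$

### 6.5 Proof of Theorem 3

Put $s=\rho^2\sqrt N$, so that $s^2=2L/\theta$. The hypotheses imply that $\rho\to0$, $n\rho^2/\log n\to\infty$ and $\Psi=o(N)$. Every $o(1)$ below is uniform over candidates.

#### 6.5.1 Typical backgrounds

For candidates in the same class whose permutations differ at $\xi$ vertices, put
$$f(t,t')=\frac\xi n\Big(2-\frac\xi n\Big).$$
Let $f_t=f(t,o)$ in class 1, and let $f_t=1$ otherwise. With high probability over $A$ and the backgrounds,
$$\mu_o=(1+o(1))s,\qquad\delta_t=(1+o(1))sf_t,\qquad1-\langle x_t,x_{t'}\rangle=(1+o(1))f(t,t').\tag{12}$$

To see this, let $t=(1,\pi)$, so that $N_\pi=(1+O(1/n))Nf_t$. The variables $\langle a,a-a^\pi\rangle$ and $\langle b_1,a-a^\pi\rangle$ have means $N_\pi$ and $\rho N_\pi$. Both have bounded differences in $N_\pi$ independent pairs of signs. By McDiarmid's inequality and a union bound, all their deviations are at most $K\sqrt{N_\pi\xi\log n}=o(\rho N_\pi)$. Hoeffding's inequality gives $\langle b_1,a\rangle=(1+o(1))\rho N$. It also gives $|\langle b_j,a^\pi\rangle|\le K\sqrt{NL}=o(\rho N)$ for all $j\ge2$ and all $\pi$. This proves (12), using only $n\rho^2/\log n\to\infty$.

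We work on this event. For $f=f(t,t')$, Eq. (12) and the inequality $f\ge\xi/n$ give
$$\|x_t-(1-f)x_{t'}\|^2=(1+o(1))f(2-f),\qquad\frac f{2-f}\ge\frac\xi n .\tag{13}$$

The next lemma sharpens the union bound by using the typical value of the true score, as in the Gaussian analyses [12], [21].

**Lemma 4.** *Fix $\eta>0$ and a candidate $t'$. For $t$ in its class, let $H_t=\langle\Xi,x_t\rangle$, where $\langle\Xi,v\rangle$ is $\|v\|$-subgaussian for every $v$. Suppose that $y\ge\sqrt{(2+\eta)L}$ and*
$$\mathbb EH_{t'}=(1+o(1))y,\qquad\mathbb E(H_{t'}-H_t)=(1+o(1))yf(t,t').$$
*Then $t'$ is the unique maximizer of $H_t$ with high probability.*

*Proof.* With high probability, $H_{t'}\ge u:=\mathbb EH_{t'}-\sqrt y$. If also $H_t\ge H_{t'}$, then $H_t-(1-f)H_{t'}\ge fu$, where $f=f(t,t')$. The left side has mean $o(yf)$. By (13), this inequality has probability at most
$$\exp\Big(-(1-o(1))\frac{y^2}2\cdot\frac f{2-f}\Big)\le n^{-(1+\eta/3)\xi}.$$
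Sum over the at most $n^\xi$ candidates for each $\xi\ge2$. ∎

#### 6.5.2 Clustered matching

Let $M\ge(1+\epsilon)\theta$, and put $y=s\sqrt M\ge\sqrt{2(1+\epsilon)L}$. Lemma 4, with $\Xi=\sqrt M\bar S$, shows that $o$ wins within class 1. With high probability we also have
$$\sqrt M\langle\bar S,x_o\rangle=(1+o(1))y,\qquad \sqrt M\max_j|V_j-V_1|=O(n^{1/4}).$$
Outside class 1, a union bound gives $\sqrt M\langle\bar S,x_t\rangle\le\sqrt{2L}+o(y)$ for all $t$. Thus $\mathrm{err}_C(M)\to0$.

For the converse, let $M\le\theta$, let $P^*$ be uniform, and remove all conditioning. Given the in-sample graphs, the signs $a_e$ are independent with means
$$\hat a_e=\rho\tanh\Big(\kappa\sum_{i\le M}S^{(1)}_{i,e}\Big),\qquad\kappa=\operatorname{artanh}\rho.$$
Since $\theta\rho^2\to0$,
$$\mathbb E\hat a_e^2\le\rho^2\kappa^2(M+M^2\rho^2)=(1+o(1))M\rho^4.$$

Let $\mathbb Q$ be the law under which $a$ is uniform and independent of the in-sample graphs. Under $\mathbb Q$, any estimator equals $P^*$ with probability $1/n!$. The likelihood ratio is $\prod_e(1+a_e\hat a_e)$. For fixed $\alpha>1$, since $|\hat a_e|\le\rho\to0$,
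$$\mathbb E_{\mathbb Q}(1+a_e\hat a_e)^\alpha\le1+(1+o(1))\tfrac{\alpha(\alpha-1)}2M\rho^4 .$$
Now $NM\rho^4/2=LM/\theta$. By Hölder's inequality, the success probability is at most
$$\exp\Big\{-(\alpha-1)L\Big(\frac1\alpha-\frac M\theta-o(1)\Big)\Big\}.\tag{14}$$
If $M\le(1-\epsilon)\theta$, this tends to $0$ for $\alpha=(1-\epsilon)^{-1/2}$.

#### 6.5.3 Tail estimates

We return to conditioning on (12). Let $\Lambda_t(y)=\log\mathbb Ee^{yZ_t}$, and let $\mathbb P_{t,y}$ be the law of a round tilted by $e^{yZ_t}$. Suppose that $\lambda=y/\sqrt N=o(1)$. Under the tilt the signs remain independent, and those in the block $j$ of $t$ have means
$$\tanh(\kappa b_{j,e}+\lambda a_{t,e})=\rho b_{j,e}+(1+o(1))\lambda a_{t,e}.\tag{15}$$
In particular, $\Lambda_t''(y)=1-o(1)$.

From $\Lambda_t(y)=\sum_e\log(\cosh\lambda+\rho b_{j,e}a_{t,e}\sinh\lambda)$, we get the exact identity
$$\Lambda_o(y)-\Lambda_t(y)=\delta_t\,\frac{\sqrt N}\rho\operatorname{artanh}(\rho\tanh\lambda).$$
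Hence
$$\Lambda_o(y)-\Lambda_t(y)=(1+o(1))y\delta_t,\qquad\Lambda_o'(y)-\Lambda_t'(y)=(1+o(1))\delta_t.\tag{16}$$

Let $1\le y=o(\sqrt N)$ and $u=\Lambda_t'(y)$. Under any product law with sign means $o(1)$, Berry–Esseen shows that $Z_t$ lies in a given interval of length $1/y$ with probability at most $K/y$. Under $\mathbb P_{t,y}$, it lies in $[u,u+1/y]$ with probability at least $c/y$. Undoing the tilt gives a Bahadur–Rao estimate [3]:
$$T_t(u)=\Theta\big(e^{-I_t(u)}/y\big),\qquad I_t(u)=yu-\Lambda_t(y)=(1+o(1))y^2/2.\tag{17}$$

Define the continuous function $J(g)=g^{-1}\exp\{\Lambda_o(g)-g\Lambda_o'(g)\}$, so that $T_o(\Lambda_o'(g))=\Theta(J(g))$. Write $\ell=\log m$. Finally, note that
$$s\sqrt{2\Psi}+s^2/2=L,\qquad s\sqrt{2\Psi}=(1-1/\theta)L=\Omega(L).\tag{18}$$

#### 6.5.4 Success of fine matching

Let $(1+\epsilon)\Psi\le\ell=o(N)$. Choose $g=(1+o(1))\sqrt{2\ell}$ with $mJ(g)=\log n$, and put $u=\Lambda_o'(g)=(1+o(1))(s+g)$. By (18), $gs+s^2/2\ge(1+\eta)L$ for some fixed $\eta>0$.

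With high probability, some round has $Z_o\ge u$. Failure then requires a round and a candidate $t\ne o$ with $Z_t\ge\max(u,Z_o)$. With $f=f_t$, this implies
$$\Gamma:=Z_t-(1-f)Z_o\ge fu.$$
Let $\nu=s/(2-f)$. Apply the interval bound above to the product law tilted by $e^{\nu\Gamma+gZ_t}$. This gives
$$\begin{aligned}\mathbb P(Z_t\ge u,\ \Gamma\ge fu)&\le\frac Kg\,\mathbb Ee^{\nu(\Gamma-fu)+g(Z_t-u)}\\&=KJ(g)\,e^{\Lambda_t(g)-\Lambda_o(g)}\,\mathbb E_{t,g}e^{\nu(\Gamma-fu)}.\end{aligned}$$

By (12), $\mathbb E\Gamma=o(sf)$. By (15), the tilt raises this mean by a sum of nonnegative terms, which total
$$(1+o(1))\,g\,\langle x_t,x_t-(1-f)x_o\rangle=(1+o(1))\,gf(2-f).$$
Now use (13), (16) and Hoeffding's lemma. Up to an error $o(fs(s+g))$, the logarithm of the last two factors is at most
$$-gsf+\nu\big(gf(2-f)-f(s+g)\big)+\frac{\nu^2f(2-f)}2=-\frac f{2-f}\Big(gs+\frac{s^2}2\Big).$$
Summing over rounds and candidates gives
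$$\varepsilon_F\le o(1)+K\log n\Big(\sum_{\xi\ge2}n^{-\eta\xi/2}+k\,n!\,e^{-(1+\eta/2)L}\Big)=o(1).$$

#### 6.5.5 Failure of fine matching

Let $\mathcal D$ be the set of class-1 candidates whose permutation has no fixed point. Then $|\mathcal D|=e^{(1-o(1))L}$, and $\mu_t=o(s)$ on $\mathcal D$. We claim that, for fixed $\eta>0$,
$$\mathbb P\Big(\max_{t\in\mathcal D}Z_t\ge u\Big)\ge(1-o(1))\sum_{t\in\mathcal D}T_t(u)\quad\text{if }\sqrt{(2+\eta)L}\le u=o(\sqrt N).\tag{19}$$

For $t\in\mathcal D$, let $E_t$ be the event that $t$ uniquely maximizes $Z_{t'}-\mu_{t'}$ in class 1. Choose $y=(1+o(1))u$ with $\Lambda_t'(y)=u$. By (15), Lemma 4 applies under $\mathbb P_{t,y}$ to $\Xi=S-\mathbb ES$, where $\mathbb ES$ is the untilted mean. Thus $\mathbb P_{t,y}(E_t^c)=o(1)$, while $\mathbb P_{t,y}(Z_t\le u)\ge1/3$.

Tilting does not change conditional laws given $Z_t$, and $E_t$ is $t$-increasing. By (F1),
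$$\mathbb P(E_t^c\mid Z_t\ge u)\le\mathbb P_{t,y}(E_t^c\mid Z_t\le u)=o(1).$$
The events $E_t$ are disjoint, so (19) follows.

Now let $\ell\le(1-\epsilon)\Psi$. By (18), there is a fixed $\epsilon'>0$ with
$$s\sqrt{2\ell}+s^2/2\le(1-\epsilon')L.\tag{20}$$
After passing to a subsequence, one of two cases holds.

*Case 1: $\ell/L\to\infty$.* Choose $g=(1+o(1))\sqrt{2\ell}$ with $mJ(g)=1/\log n$, and put $u=\Lambda_o'(g)$. With high probability, no round has $Z_o\ge u$.

For $t\in\mathcal D$, Eq. (16) gives $u-\Lambda_t'(g)=(1+o(1))s$. Since $\Lambda_t''=1-o(1)$, the tilt that centers $Z_t$ at $u$ is $g+(1+o(1))s\le2g$, and
$$I_t(u)=gu-\Lambda_t(g)+(1+o(1))\frac{s^2}2=I_o(u)+(1+o(1))\Big(gs+\frac{s^2}2\Big).$$
By (17), (19) and (20),
$$m\,\mathbb P\Big(\max_{t\in\mathcal D}Z_t\ge u\Big)\ge e^{(\epsilon'-o(1))L}\to\infty .$$
So, with high probability, a wrong candidate reaches $u$ in some round, and fine matching fails.

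*Case 2: $\ell=O(L)$.* Let $F$ be the maximum of $Z_t$ over $t\in\mathcal D$ and all $m$ rounds. Fix $\eta\in(0,1/2)$, and put $u=(1+\eta)\sqrt{2(\ell+L)}$. By (17) and (19), for large $n$,
$$\mathbb P(F\ge u)\ge e^{-3\eta(\ell+L)}.$$
The function $F$ is convex and 1-Lipschitz in the signs. By (F2), $\mathrm{med}\,F\ge u-K\sqrt{\eta(\ell+L)}$. As $\eta$ is arbitrary, a second use of (F2) shows that, with high probability,
$$F\ge(1-o(1))\sqrt{2(\ell+L)}.$$

By Hoeffding's inequality and (20), the largest value of $Z_o$ is, with high probability, at most
$$s+\sqrt{2\ell}+o(\sqrt L)\le\sqrt{2\ell+2(1-\epsilon')L}+o(\sqrt L).$$
Since $\ell=O(L)$, this is smaller than $F$, and fine matching fails. ∎

### 6.6 Proof of Proposition 1

Let $B^{(1)}\sim\mathrm{ER}(n,1/2)$. Obtain $B^{(2)}$ from it by flipping a fixed set of $\lfloor\eta\sqrt{N/M}\rfloor$ vertex-disjoint pairs, where $\eta=\min(c_1/4,1/2)$ and $c_1$ is the constant in (10). Put $o'=(2,\mathrm{id})$. By the law of large numbers,
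$$\delta_{o'}\to\delta:=2\rho^2\eta/\sqrt M$$
in probability. By (10), with high probability $\varepsilon_C\ge1/3$ for every sample size $M'\le M$.

Since $\rho$ is fixed, the class-1 statements in (12) hold with high probability. They also hold within class 2, with $o'$ in place of $o$. Indeed, the flips change $\langle b_1,a-a^\pi\rangle$ by at most $4\xi$ and $\langle b_1,a\rangle$ by at most $n$.

Fix $m\ge2$. As $s^2/L\to\infty$, Lemma 4 shows that, with high probability, the identity is the unique best relabeling for each of the $2m$ in-sample graphs. Only $o$ and $o'$ then compete. By the central limit theorem,
$$\varepsilon_F\to\mathbb P\Big(\max_{i\le m}G_i'-\max_{i\le m}G_i\ge\frac{\delta}{\sqrt{1-\rho^2}}\Big)$$
in probability, where the $G_i$ and $G_i'$ are independent standard normal variables.

By the Gumbel limit theorem, the variables $\sqrt{\log m}\,(\max_iG_i'-\max_iG_i)$, for $m\geq2$, form a tight family. The limit above is therefore at most $\epsilon$ once $\log m\ge K_{p,\epsilon}M$.

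Both conclusions hold in probability over $A$ and $B^{(1)}$. Averaging over $A$ and choosing a typical $B^{(1)}$ for each $n$ gives the required deterministic backgrounds. ∎
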